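# A Simple Convergence Proof of Dual Coordinate Descent for Logistic Regression and Maximum Entropy Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Cyclic coordinate descent converges linearly on the dual of regularized logistic regression. Yu, Huang and Lin derived this result from the error-bound theory of Luo and Tseng. Later analyses are more direct: they bound the decrease during a pass over the variables, bound the gradient left after the pass, and combine the two estimates. We give a proof that needs only one estimate. Take any feasible vector and overwrite its entries, one at a time, with the values computed by the algorithm. Each replacement raises the objective by at most a second-order amount. Choosing the vector between the current iterate and the optimum then gives the rate. The argument uses no optimality conditions, gradients, step lengths or error bounds. It holds from the first iteration and for any order of the variables, and it applies equally to maximum entropy.

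## 1 Introduction

Logistic regression (LR) is a standard linear classifier. For instances $x_i\in R^n$ with labels $y_i\in\{1,-1\}$, $i=1,\dots,l$, and a parameter $C>0$, its weight vector minimizes

$$
\frac12 w^Tw+C\sum_{i=1}^l\log\bigl(1+e^{-y_iw^Tx_i}\bigr).
$$

The corresponding dual problem is

$$
\min_{\alpha\in[0,C]^l}\quad D(\alpha)=\frac12\alpha^TQ\alpha+\sum_{i=1}^l h(\alpha_i), \tag{1}
$$

where

$$
Q_{ij}=y_iy_jx_i^Tx_j,\qquad h(t)=t\log t+(C-t)\log(C-t),\qquad 0\log 0=0 .
$$

The matrix $Q$ is positive semi-definite.

Following the work of Hsieh et al. (2008) on support vector machines (SVM), Yu et al. (2011) solve (1) by cyclically minimizing over one variable at a time. Let $\alpha^s$ be the vector after $s$ passes over the variables. Their main theorem (Theorem 6 there) says that $\alpha^s$ converges to the unique optimum $\alpha^*$, and that for some $\mu\in(0,1)$ and some $s_0$,

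$$
D(\alpha^{s+1})-D(\alpha^*)\le\mu\bigl(D(\alpha^s)-D(\alpha^*)\bigr),\qquad\forall s\ge s_0. \tag{2}
$$

They prove it by checking the assumptions of a general theorem of Luo and Tseng (1992), which does most of the work. Li et al. (2018) directly analyze a class of problems containing (1) and obtain (2) with $s_0=0$. Their scheme, which also underlies Gladin and Ibodova (2026) and Park (2026), is the simplest earlier route to (2) that we know.

In this paper we prove (2), with $s_0=0$, from a single inequality:

$$
D(\alpha^{s+1})\le D(v)+\frac C8\|Q\|_F^2\,\|v-\alpha^s\|^2\qquad\forall v\in[0,C]^l .
$$

Here $\|\cdot\|_F$ is the Frobenius norm. The inequality is a telescoping sum of function values. Our contribution is the proof, not the rate. Appendices A.2–A.4 contain the whole argument, and no outside convergence result is used.

Maximum entropy (ME) extends LR to more than two classes. For its dual, Yu et al. (2011) prove convergence without a rate by a separate argument. Our proof covers this case as well and gives a linear rate.

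Section 2 reviews the existing analyses. Sections 3 and 4 treat LR and ME, respectively. Section 5 discusses the earlier work closest to our technique, and Section 6 concludes. All proofs are collected in the appendix.

## 2 Existing Analyses of Coordinate Descent Methods

We describe two approaches. Throughout, $\alpha$ and $\beta$ denote the vectors before and after one pass.

### 2.1 Using an Error Bound

Luo and Tseng (1992) study box-constrained problems with objective $g(E\alpha)+b^T\alpha$, whose optimum need not be unique. Their analysis rests on a local error bound, which controls the distance to the solution set by the violation of the optimality condition. Because the bound is local, the rate holds only after an unspecified iteration $s_0$. Wang and Lin (2014) obtain global rates for problems such as the SVM dual. They assume a Lipschitz continuous gradient, which $D$ does not have on the whole box.

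### 2.2 Combining a Descent Estimate with a Gradient Estimate

Problem (1) needs less machinery, because

$$
h''(t)=\frac{C}{t(C-t)}\ge\frac4C,\qquad 0<t<C, \tag{3}
$$

so $D$ is strongly convex. Li et al. (2018, Section 3.1) consider a quadratic function plus a separable strongly convex term. For a fair comparison, we specialize their argument to (1) in the shortest form we can. Let $U$ be the strictly upper triangular part of $Q$.

1. Strong convexity of each sub-problem gives $D(\alpha)-D(\beta)\ge\frac2C\|\beta-\alpha\|^2$.
2. Each sub-problem has an interior solution, so the $i$th partial derivative vanishes right after the $i$th update. (Li et al. use subgradients instead.)
3. Tracking how later updates change that derivative gives $\nabla D(\beta)=U(\beta-\alpha)$.
4. Minimizing the quadratic lower bound of $D$ at $\beta$ gives $D(\beta)-D(\alpha^*)\le\frac C8\|\nabla D(\beta)\|^2$.
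5. Eliminating the gradient and the step $\beta-\alpha$ yields (2) with

$$
\mu=\frac{C^2\|U\|_2^2}{16+C^2\|U\|_2^2}. \tag{4}
$$

Gladin and Ibodova (2026) refine this scheme for box-constrained quadratic problems. Park (2026) characterizes the sharp contraction factor for composite quadratic problems, again by comparing the remaining gap with the decrease and using subgradients of the sub-problems.

## 3 Linear Convergence for Logistic Regression

We first state the algorithm and confirm that its inner solver finds the minimizer of each sub-problem. We then give the one-pass inequality and derive the rate from it.

### 3.1 The Coordinate Descent Method

To update the $i$th variable, the method solves the sub-problem

$$
\min_{0\le t\le C}\quad\varphi(t)=D(\alpha_1,\dots,\alpha_{i-1},t,\alpha_{i+1},\dots,\alpha_l). \tag{5}
$$

> **Algorithm 1** Dual coordinate descent for LR
>
> - Choose any $\alpha\in[0,C]^l$.
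> - For $s=0,1,2,\dots$
>   - Let $\alpha^s=\alpha$.
>   - For each $i\in\{1,\dots,l\}$, in any order, replace $\alpha_i$ with the minimizer of (5).

Algorithm 5 of Yu et al. (2011) is the case with the order $1,\dots,l$ and a particular interior starting point. It also stores $\sum_i y_i\alpha_ix_i$ and $C-\alpha_i$ for speed and numerical accuracy, which does not change the iterates in exact arithmetic. As in their Theorem 6, each sub-problem is taken to be solved exactly.

### 3.2 Solving the Sub-problem

Yu et al. (2011, Algorithm 4) solve (5) by a safeguarded Newton method. Let $g(Z)=\varphi(Z)$ if $\varphi'(C/2)\ge0$, and $g(Z)=\varphi(C-Z)$ otherwise. With $\xi\in(0,1)$ and $d^k=-g'(Z^k)/g''(Z^k)$, the update is

$$
Z^{k+1}=\begin{cases}Z^k+d^k&\text{if }Z^k+d^k>0,\\ \xi Z^k&\text{otherwise.}\end{cases} \tag{6}
$$

**Theorem 1** *For any $Z^0\in(0,C)$, the sequence (6) stays in $(0,C)$ and converges to the unique minimizer of $g$ on $[0,C]$.*

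This fact follows from Theorems 2–5 of Yu et al. (2011). We give a short direct proof in Appendix A.1 so that nothing is borrowed from those theorems. It serves only to identify their procedure with Algorithm 1, and the analysis below does not use it.

### 3.3 Comparing One Pass with an Arbitrary Point

Suppose a pass takes $\alpha$ to $\beta$, and let $v$ be any feasible vector. We turn $v$ into $\beta$ by copying the entries of $\beta$ in the order in which they were computed.

If $v=\alpha$, each copy solves a sub-problem, so $D$ never increases. For another $v$, the copied value solves a slightly wrong sub-problem. The two sub-problems differ only by an affine function whose slope is $O(\|v-\alpha\|)$. By strong convexity, such a perturbation costs only the *square* of the slope. Adding these costs gives the following result.

**Theorem 2** *If one pass of Algorithm 1 takes $\alpha$ to $\beta$, then*

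$$
D(\beta)\le D(v)+\frac C8\|Q\|_F^2\,\|v-\alpha\|^2\qquad\forall v\in[0,C]^l. \tag{7}
$$

See Appendix A.3 for the proof.

### 3.4 The Overall Rate

Now let $v$ lie a small fraction of the way from $\alpha$ to $\alpha^*$. The gain in $D(v)$ is of first order in this fraction, while the last term of (7) is of second order. Balancing the two gives the main theorem.

**Theorem 3** *Problem (1) has a unique optimum $\alpha^*$. Let*

$$
\mu=\frac{C^2\|Q\|_F^2}{16+C^2\|Q\|_F^2}<1. \tag{8}
$$

*For every $s\ge0$, the iterates of Algorithm 1 satisfy*

$$
D(\alpha^{s+1})-D(\alpha^*)\le\mu\bigl(D(\alpha^s)-D(\alpha^*)\bigr) \tag{9}
$$

*and*

$$
\|\alpha^s-\alpha^*\|^2\le\frac C2\,\mu^s\bigl(D(\alpha^0)-D(\alpha^*)\bigr). \tag{10}
$$

*In particular, $\alpha^s\to\alpha^*$ from any starting point.*

Appendix A.4 gives the proof. If $Q\ne0$, then $0<\mu<1$. If $Q=0$, then (9) holds with $\mu=0$, and hence with every $\mu\in(0,1)$. Thus Theorem 3 contains Theorem 6 of Yu et al. (2011), with $s_0=0$. It also covers the random permutations used in their experiments.

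We use $\|Q\|_F$ because it does not depend on the order of the variables. For the order $1,\dots,l$, the slopes $r_i$ in Appendix A.3 are exactly the entries of $U(v-\alpha)$. Therefore $\|Q\|_F$ can be replaced by $\|U\|_2$ in (7) and (8), and we recover the constant (4).

## 4 Linear Convergence for Maximum Entropy

In ME we have contexts $x_1,\dots,x_l$ with empirical probabilities $\tilde{\mathcal P}(x_i)$, a finite label set $Y$, and feature vectors $f(x_i,y)$. Let $\mathcal F$ be the matrix with columns $f(x_i,y)$, let $\tilde f$ be the empirical mean of the features, and let $\sigma>0$ be the regularization parameter. The dual problem considered by Yu et al. (2011) is

$$
\begin{aligned}
\min_\alpha\quad&D^{\mathsf{ME}}(\alpha)=\frac{\sigma^2}{2}\|\tilde f-\mathcal F\alpha\|^2+\sum_{i,y}\alpha_{iy}\log\alpha_{iy}\\
\text{subject to}\quad&\bar\alpha_i\in A_i=\Bigl\{t\in R^{|Y|}\Bigm| t\ge0,\ \sum_yt_y=\tilde{\mathcal P}(x_i)\Bigr\},\quad i=1,\dots,l,
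\end{aligned} \tag{11}
$$

where $\bar\alpha_i=(\alpha_{iy})_{y\in Y}$. One pass of their outer procedure minimizes $D^{\mathsf{ME}}$ over each block $\bar\alpha_i\in A_i$ in turn. Their Theorem 9 establishes convergence through a proposition of Bertsekas (1999), with each block minimized exactly. We work in the same setting. Since our argument uses only function values, the equality constraints need no multipliers.

**Theorem 4** *Let $p=\max_i\tilde{\mathcal P}(x_i)$ and $Q=\sigma^2\mathcal F^T\mathcal F$. Problem (11) has a unique optimum $\alpha^*$. For any feasible $\alpha^0$ and any order of the blocks in each pass, $\alpha^s\to\alpha^*$, and for all $s\ge0$,*

$$
D^{\mathsf{ME}}(\alpha^{s+1})-D^{\mathsf{ME}}(\alpha^*)\le\frac{p^2\|Q\|_F^2}{1+p^2\|Q\|_F^2}\bigl(D^{\mathsf{ME}}(\alpha^s)-D^{\mathsf{ME}}(\alpha^*)\bigr).
$$

We prove this in Appendix A.5. A linear rate for (11) can also be deduced from Li et al. (2018).

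## 5 Related Techniques

The passage from Theorem 2 to Theorem 3 is a known device. Nesterov (2013) bounds the result of a proximal gradient step by the objective at an arbitrary point plus a squared distance, and then places that point on the segment to the optimum. For a quadratic function plus separable terms, Chambolle and Pock (2015) compare the result of alternating minimization with an arbitrary point in order to obtain sublinear and accelerated rates.

The closest work to Theorem 2 is Li and Sun (2026, Lemma 3.1). For smooth unconstrained problems, they bound the *expected* decrease of a randomly permuted pass of coordinate gradient steps by means of a Moreau envelope. Their induction also overwrites one entry of a comparison point with the updated value, and their Theorem 3.2 ends with the same segment argument. Their proof uses a descent estimate, the optimality condition of the proximal point, and averaging over the next index. In return, it gives a dimension-free rate, which (8) is not. Theorem 2 holds for each fixed order, allows constraints and unbounded derivatives, and needs none of those three steps.

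## 6 Discussion and Conclusions

Table 1 compares what the three proofs of (2) require.

**Table 1:** Ingredients of the proofs of linear convergence.

| | Yu et al. (2011), via Luo and Tseng (1992) | Li et al. (2018) | This paper |
|---|---|---|---|
| Outside convergence theorem | yes | no | no |
| Optimality conditions of sub-problems | yes | yes | no |
| Estimates in terms of the step $\beta-\alpha$ | yes | yes | no |
| Error bound, or gap bounded by a (sub)gradient | yes | yes | no |
| Rate holds from the first pass | no | yes | yes |

The proof in Section 2.2 is already short, and like ours it uses the quadratic growth of each sub-problem around its minimizer. It applies this property at the old value $\alpha_i$, whereas we apply it at a free value $v_i$. This change makes Steps 2–4 unnecessary and replaces the elimination in Step 5 with a choice of $v$. The logarithms in $D$ then enter only through (3), so it no longer matters whether an iterate or the optimum is near the boundary. For the same reason, one argument serves both LR and ME.

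## References

Dimitri P. Bertsekas. *Nonlinear Programming*. Athena Scientific, second edition, 1999.

Antonin Chambolle and Thomas Pock. A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. *SMAI Journal of Computational Mathematics*, 1:29–54, 2015.

Egor Gladin and Eva Ibodova. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240, 2026.

Cho-Jui Hsieh, Kai-Wei Chang, Chih-Jen Lin, S. Sathiya Keerthi, and S. Sundararajan. A dual coordinate descent method for large-scale linear SVM. In *Proceedings of the 25th International Conference on Machine Learning*, pages 408–415, 2008.

Xiao Li and Ruoyu Sun. Tight complexity of randomly permuted coordinate descent. arXiv:2612.09654, 2026.

Xingguo Li, Tuo Zhao, Raman Arora, Han Liu, and Mingyi Hong. On faster convergence of cyclic block coordinate descent-type methods for strongly convex minimization. *Journal of Machine Learning Research*, 18(184):1–24, 2018.

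Zhi-Quan Luo and Paul Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. *Journal of Optimization Theory and Applications*, 72(1):7–35, 1992.

Yurii Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140(1):125–161, 2013.

Jongho Park. A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. arXiv:2612.49630, 2026.

Po-Wei Wang and Chih-Jen Lin. Iteration complexity of feasible descent methods for convex optimization. *Journal of Machine Learning Research*, 15:1523–1548, 2014.

Hsiang-Fu Yu, Fang-Lan Huang, and Chih-Jen Lin. Dual coordinate descent methods for logistic regression and maximum entropy models. *Machine Learning*, 85:41–75, 2011.

## A Appendix

### A.1 Proof of Theorem 1

For either choice of $g$, we have $g'(C/2)\ge0$ and

$$
g'(Z)=\log\frac{Z}{C-Z}+Q_{ii}Z+\text{constant},\qquad g''(Z)=Q_{ii}+\frac{C}{Z(C-Z)}>0 .
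$$

Since $g'(Z)\to-\infty$ as $Z\to0^+$, $g'$ has a unique zero $Z^*\in(0,C/2]$. This is the minimizer of $g$.

If $Z^k>Z^*$, then $d^k<0$ and (6) gives $0<Z^{k+1}<Z^k$. If $Z^k\le Z^*$, then because $g''$ is decreasing on $(0,C/2]$,

$$
0\le-g'(Z^k)\le g''(Z^k)(Z^*-Z^k),
$$

so $Z^k\le Z^{k+1}\le Z^*$.

Hence the sequence either decreases while staying above $Z^*$, or is eventually nondecreasing and at most $Z^*$. In both cases it has a limit $\bar Z\in(0,C)$. Since $\xi\bar Z\ne\bar Z$, the second rule in (6) is used only finitely often. Thus $d^k\to0$, so $g'(\bar Z)=0$ and $\bar Z=Z^*$. ∎

### A.2 Lemma 1

We use two textbook properties of strongly convex functions.

**Lemma 1** *Let $m>0$, and let $F-\frac m2\|\cdot\|^2$ be convex on a convex set $A$. For $a,b\in A$ and $\lambda\in[0,1]$,*

$$
F\bigl(\lambda a+(1-\lambda)b\bigr)\le\lambda F(a)+(1-\lambda)F(b)-\frac m2\lambda(1-\lambda)\|a-b\|^2. \tag{12}
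$$

*If $b$ minimizes $F$ over a convex set $S\subseteq A$, then*

$$
F(a)\ge F(b)+\frac m2\|a-b\|^2\qquad\forall a\in S. \tag{13}
$$

*Proof.* Inequality (12) is the convexity of $F-\frac m2\|\cdot\|^2$, written out. For $a\in S$, the left side of (12) is at least $F(b)$. Subtract $F(b)$, divide by $\lambda$, and let $\lambda\to0^+$ to get (13). ∎

By (3), the continuity of $h$, and the positive semi-definiteness of $Q$, Lemma 1 applies to $D$ on $[0,C]^l$ with $m=4/C$.

### A.3 Proof of Theorem 2

Relabel the variables so that they are updated in the order $1,\dots,l$. Then $\beta_i$ minimizes

$$
\varphi_i(t)=D(\beta_1,\dots,\beta_{i-1},t,\alpha_{i+1},\dots,\alpha_l)
$$

over $[0,C]$. Variables interact in $D$ only through the products $Q_{ij}\alpha_i\alpha_j$, so as a function of $t$,

$$
D(\beta_1,\dots,\beta_{i-1},t,v_{i+1},\dots,v_l)=\varphi_i(t)+r_it+\text{constant},\qquad r_i=\sum_{j>i}Q_{ij}(v_j-\alpha_j). \tag{14}
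$$

Let $u^i=(\beta_1,\dots,\beta_i,v_{i+1},\dots,v_l)$, so that $u^0=v$ and $u^l=\beta$. By (14), and by (13) applied to the $i$th sub-problem,

$$
\begin{aligned}
D(u^i)-D(u^{i-1})&=\varphi_i(\beta_i)-\varphi_i(v_i)+r_i(\beta_i-v_i)\\
&\le-\frac m2(\beta_i-v_i)^2+r_i(\beta_i-v_i)\;\le\;\frac{r_i^2}{2m}.
\end{aligned} \tag{15}
$$

Summing over $i$ and applying the Cauchy–Schwarz inequality to each $r_i$ gives

$$
D(\beta)\le D(v)+\frac{\|Q\|_F^2}{2m}\|v-\alpha\|^2. \tag{16}
$$

With $m=4/C$, this is (7). ∎

### A.4 Proof of Theorem 3

A minimizer $\alpha^*$ exists because $D$ is continuous on a compact set, and it is unique by (13). The constant in (8) is $\mu=\|Q\|_F^2/(m^2+\|Q\|_F^2)$. Take $v=\mu\alpha^s+(1-\mu)\alpha^*$ in (16) and bound $D(v)$ by (12):

$$
D(\alpha^{s+1})\le\mu D(\alpha^s)+(1-\mu)D(\alpha^*)+\frac{1-\mu}{2m}\Bigl[(1-\mu)\|Q\|_F^2-\mu m^2\Bigr]\|\alpha^s-\alpha^*\|^2 .
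$$

The bracket is zero by the choice of $\mu$, which proves (9). Iterating (9) and applying (13) at $\alpha^*$ gives (10). ∎

### A.5 Proof of Theorem 4

Every feasible $\alpha_{iy}$ lies in $[0,p]$, and $(t\log t)''=1/t\ge1/p$ on $(0,p]$. Hence Lemma 1 applies to $D^{\mathsf{ME}}$ on the compact convex set $A_1\times\dots\times A_l$ with $m=1/p$. Moreover, $D^{\mathsf{ME}}(\alpha)$ equals $\frac12\alpha^TQ\alpha$ plus a sum of functions of single blocks.

Let $Q_{[ij]}$ be the sub-matrix of $Q$ for blocks $i$ and $j$, and define $\varphi_i$ and $u^i$ as in Appendix A.3 with blocks in place of entries. Each $u^i$ is feasible because the feasible set is a product. Identity (14) holds for $t\in A_i$ with the linear term $r_i^Tt$, where $r_i=\sum_{j>i}Q_{[ij]}(\bar v_j-\bar\alpha_j)$. Then (15) becomes

$$
D^{\mathsf{ME}}(u^i)-D^{\mathsf{ME}}(u^{i-1})\le-\frac m2\|\bar\beta_i-\bar v_i\|^2+r_i^T(\bar\beta_i-\bar v_i)\le\frac{\|r_i\|^2}{2m}.
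$$

By the Cauchy–Schwarz inequality, $\sum_i\|r_i\|^2\le\|Q\|_F^2\|v-\alpha\|^2$, so (16) holds for $D^{\mathsf{ME}}$. Appendix A.4 uses only continuity, compactness, (12), (13) and (16). With $m=1/p$, it gives uniqueness, the stated rate, and $\alpha^s\to\alpha^*$. ∎
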